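# How Many Items Should Be Held Out When Scoring Process Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Process data can refine an ability estimate by Rao–Blackwellization on a learned statistic: the prediction of one held-out response from the processes on the other items. The known guarantee requires those processes to form a one-parameter exponential family. We ask what is gained by holding out several items. For two-parameter logistic items whose responses are locally independent of the other items' processes, the answer depends on the number $N$ of distinct weighted scores on the held-out items. Generically, $K$ items give $N=2^K$.

For discrete processes with positive continuous likelihoods, the learned statistic is sufficient in every population if and only if no two rescaled likelihoods cross $N$ times. For a fixed held-out set, normal abilities and $J$ logistic items with bounded parameters, the largest increase in mean squared error over the expected a posteriori score, across all such tests and all processes, has exact order $J^{-N}$. We also find the exact order within ability bands. In this setting the one-item procedure can lower accuracy, by order $J^{-2}$ and no more, and each further generic held-out item squares that rate.

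**Key words:** process data; ability estimation; Rao–Blackwellization; sufficiency; Chebyshev systems

## 1. Introduction

Computer-based tests record how examinees work as well as whether they succeed. These records carry information about ability, but a credible measurement model for them is hard to specify. Zhang, Wang, Qi, Liu and Ying (2021) proposed a way to avoid specifying one. They hold out an item, predict its response from the processes on the remaining items, and condition the response-based ability estimate on this prediction and the held-out response. The results are then averaged over items.

They proved that the prediction is a sufficient statistic if the processes form a one-parameter exponential family. The mean squared error (MSE) then cannot increase at any ability level. This assumption is restrictive: even a diffusion model for responses and response times violates it. Zhang et al. expected the improvement to extend beyond their assumptions, but left this unproved.

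We examine a design choice in their procedure, the number of held-out items. For logistic items, the relevant quantity turns out to be the number $N$ of values taken by the weighted score on those items. We show that $N$ determines exactly which regular discrete process models retain sufficiency in every population. For Markov action sequences with boundedly many states and bounded integer utilities, $\log_2J+O(1)$ generic held-out items are necessary and sufficient. With equal discriminations, at least half of the test is needed.

We then keep local independence and drop every other condition on the processes. For normal abilities, bounded item parameters and a fixed held-out set, we obtain matching upper and lower bounds on the harm that rescoring can do, both overall and within ability bands. We also give a closed-form score that approaches the posterior mean, given the retained processes and all responses, at the best possible worst-case rate.

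Several earlier ideas are used. Regression on a held-out unbiased measurement recovers a posterior mean (Krutchkoff, 1967), and Ignatiadis et al. (2021) develop this into a general method for replicated data. Ratios of marginal probabilities give posterior moments (Robbins, 1956), an idea that appears in item response theory in Cressie and Holland (1983) and Holland (1990). Davezies et al. (2021) use moment problems and polynomial approximation to bound average effects in the fixed-effects logit model, which corresponds to equal discriminations. Our sign-change arguments come from the theory of Chebyshev systems (Karlin & Studden, 1966). The logarithmic item count has an analogue in the generic identification of latent class models (Allman et al., 2009).

The present problem differs from these in that a response is not an unbiased measurement of ability, and the quantity of interest is the risk of conditioning on a learned statistic. We know of no earlier necessary condition or worst-case rate for this procedure.

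Section 2 gives the procedure and the theorems, Section 3 treats two process models, and Section 4 discusses the results. Proofs are in the Appendix.

## 2. Latent Trait Estimation with Held-Out Items

### 2.1 Statistical Formulation

A test of $J$ binary items measures a trait $\theta\in\mathbb R$. Item $j$ yields a feature vector $\mathbf X_j$, which determines the response $Y_j$. A *population* is a distribution of $\theta$ with a positive density. A *baseline* $\hat\theta_{\mathbf Y}$ is a real-valued function of $\mathbf Y=(Y_1,\dots,Y_J)$. The main example is the expected a posteriori (EAP) estimator $E[\theta\mid\mathbf Y]$.

Let $S$ be a set of $K$ held-out items, $1\le K<J$. Write $\mathbf Y_S$ for their responses and $\mathbf X_{-S}$ for the features of the other, *retained*, items. In the two-parameter logistic (2PL) model,
$$\operatorname{logit}P(Y_j=1\mid\theta)=a_j(\theta-b_j),\qquad a_j>0,$$
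and the item parameters are taken as known.

The weighted score $W=\sum_{j\in S}a_jY_j$ takes values in a set $\mathcal W$, whose least element is $0$ and whose greatest is $\Lambda=\sum_{j\in S}a_j$. Define
$$N=|\mathcal W|,\qquad Q(\lambda)=\prod_{v\in\mathcal W}(\lambda-v).$$
Equal discriminations give $N=K+1$. For almost every choice of discriminations the subset sums are distinct and $N=2^K$. We call such items *generic*. For locally independent responses,
$$L_w(\theta):=P(W=w\mid\theta)=\gamma_we^{w\theta-A(\theta)},\qquad A(\theta)=\sum_{j\in S}\log\big(1+e^{a_j(\theta-b_j)}\big),$$
with known constants $\gamma_w>0$.

### 2.2 Procedure

**Procedure 1 (Rescoring with a held-out set).**

1. Predict the held-out score: compute $T=(T_w)_{w\in\mathcal W}$, where $T_w=P(W=w\mid\mathbf X_{-S})$.
2. Report $\hat\theta_S=E[\hat\theta_{\mathbf Y}\mid T,\mathbf Y_S]$.

Both steps are regressions among observed variables. When $S=\{j\}$, $T$ is equivalent to the first-stage statistic of Zhang et al. Their estimator is therefore
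$$\hat\theta_{\mathbf X}=\frac1J\sum_{j=1}^J\hat\theta_{\{j\}}.$$

The second regression can also be replaced by a formula.

**Procedure 2 (Direct score).** Put $r_v=T_v/\gamma_v$ and $\theta_0=\Lambda^{-1}\log(r_\Lambda/r_0)$. Report
$$\tilde\theta_S=\theta_0+\sum_{v\ne W}\frac{Q'(W)}{(W-v)Q'(v)}\Big(e^{(W-v)\theta_0}\frac{r_v}{r_W}-1\Big).\tag{1}$$

### 2.3 Theoretical Analysis

The first two assumptions are used throughout. The second is the local independence assumption of Zhang et al. It allows processes on different items to be dependent given $\theta$.

**A1. (Logistic assumption)** The items in $S$ follow the 2PL model.

**A2. (Local independence assumption)** For each $j$, $Y_j$ is conditionally independent of $\mathbf X_{-j}$ given $\theta$.

Applying A2 to one item at a time shows that the responses are conditionally independent given $\theta$, and that so are $\mathbf Y_S$ and $\mathbf X_{-S}$. The next assumption is needed only for exact sufficiency.

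**A3. (Regularity assumption)** With respect to some $\sigma$-finite measure, $\mathbf X_{-S}$ has a density $f(x\mid\theta)$ that is positive and continuous in $\theta$.

A function has at least $k$ sign changes if it takes nonzero values of alternating sign at $k+1$ increasing points. The *crossing number* $\chi$ is the supremum of the number of sign changes of $f(x\mid\cdot)-cf(x'\mid\cdot)$ over all $x,x'$ and $c>0$. A one-parameter exponential family with a monotone natural parameter has $\chi\le1$.

**Theorem 1.** *Assume A1–A3.*

*(i) If $\chi<N$, then in every population $T$ is a minimal sufficient statistic of $\mathbf X_{-S}$ for $\theta$. For every baseline,*
$$E[(\hat\theta_S-\theta)^2\mid\theta]\le E[(\hat\theta_{\mathbf Y}-\theta)^2\mid\theta]\quad\text{for all }\theta.$$

*(ii) If $\chi\ge N$ and $\mathbf X_{-S}$ takes countably many values, then $T$ is not sufficient in some population that is a finite mixture of normal distributions.*

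The crossing number is usually unknown. The remaining results replace A3 by an assumption that concerns only the responses and the population.

**A4. (Bounded test assumption)** The trait is standard normal and $J\ge2K$. All items follow the 2PL model with $1/B\le a_j\le B$ and $|b_j|\le B$, where $B\ge2$ is fixed.

To measure accuracy near an ability level $\tau$, we use the *band* of width $\ell$,
$$\omega(\theta)=\frac1{1+(\theta-\tau)^2/\ell^2},\qquad|\tau|\le B,\quad J^{-1/2}\le\ell\le1.$$
Overall accuracy corresponds to $\omega\equiv1$, in which case we set $\ell=1$. Write $E_\omega[Z]=E[\omega(\theta)Z]/E[\omega(\theta)]$. The *harm* of a score $\hat\theta$ is
$$H_\omega(\hat\theta)=E_\omega[(\hat\theta-\theta)^2]-E_\omega[(\hat\theta_{\mathbf Y}-\theta)^2].$$
Under A4, the second term is $O(1/J)$ for the EAP baseline.

**Theorem 2.** *Assume A2 and A4, and use the EAP baseline. There is a constant $C$, depending only on $K$ and $B$, such that for $\omega\equiv1$ and for every band,*
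$$H_\omega(\hat\theta_S)\le\frac{C}{J\,(J\ell^2)^{N-1}}-\frac12E_\omega[(\hat\theta_S-\hat\theta_{\mathbf Y})^2].$$

The overall harm is thus at most $CJ^{-N}$. By convexity, the leave-one-out average satisfies $H_\omega(\hat\theta_{\mathbf X})\le C(J\ell)^{-2}$. The next theorem shows that these orders are attained.

**Theorem 3.** *Fix $B$ and the parameters of the held-out items, within the bounds of A4, and use the EAP baseline. There are positive constants $c$, $C_0$ and $J_0$ such that the following hold whenever $J\ge J_0$, and $\omega\equiv1$ or $\omega$ is a band with $\ell\ge C_0J^{-1/2}$.*

*(i) The retained items and finitely valued process features can be chosen so that A2 and A4 hold and*
$$H_\omega(\hat\theta_S)\ge\frac{c}{J\,(J\ell^2)^{N-1}}.$$

*(ii) There is a model with finitely valued features, satisfying A2 and A4, in which $H_\omega(\hat\theta_{\mathbf X})\ge c(J\ell)^{-2}$.*

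At $\ell=C_0J^{-1/2}$, the harm is a fixed fraction of the baseline MSE. Hence no fixed held-out set makes Procedure 1 safe at every ability level for all processes. In any band with $J\ell^2\to\infty$, the worst-case harm is $o(1/J)$.

The last theorem allows an inexact first regression. It compares the direct score with $\theta^*=E[\theta\mid\mathbf X_{-S},\mathbf Y_S]$, the best score based on these data when the process model is known.

**Theorem 4.** *(i) Assume A2 and A4. Let $\hat T$ be a function of $\mathbf X_{-S}$ with positive entries such that $\delta=\max_w|\log(\hat T_w/T_w)|\le1$. If Procedure 2 uses $\hat T$ in place of $T$, then*
$$E(\tilde\theta_S-\theta)^2-E(\theta^*-\theta)^2\le C\big(J^{-N}+E\delta^2\big),$$
*where $C$ depends only on $B$ and the held-out items. For every baseline, the same bound holds for the overall harm of Procedure 1 using $\hat T$.*

*(ii) Fix $B$ and the held-out items as in Theorem 3. There is $c>0$ such that, for all large $J$, two models satisfying A2 and A4 have the same item parameters and the same distribution of all observed data, and every score $\hat\theta$ has*
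$$E(\hat\theta-\theta)^2-E(\theta^*-\theta)^2\ge cJ^{-N}$$
*in at least one of them.*

## 3. Examples

### 3.1 Diffusion Processes

Suppose that, independently across items, evidence follows a Brownian motion with drift $\theta-b_j$ from $0$ until it reaches $\pm a_j/2$. The response, which records the boundary reached, follows the 2PL model (Tuerlinckx & De Boeck, 2005). A path ending at $x_j$ at time $t_j$ has likelihood proportional to
$$\exp\{(\theta-b_j)x_j-(\theta-b_j)^2t_j/2\}.$$
Take $\mathbf X_j=(Y_j,t_j)$. The log-likelihood is quadratic in $\theta$, with curvature depending on the total time, so $\chi=2$. The one-parameter exponential family assumption fails. However, any two held-out items have $N\ge3$, so Theorem 1 restores the guarantee at every ability level.

### 3.2 Markov Action Sequences

Fix integers $M\ge2$ and $U\ge1$. Suppose that each record consists of a 2PL response and an action sequence, all independent given $\theta$. Each sequence follows an absorbing Markov chain with a fixed start and at most $M$ states. Its permitted moves have probabilities proportional to $\exp(c_{kl}+u_{kl}\theta)$, with item-specific $c_{kl}\in\mathbb R$ and $u_{kl}\in\{0,\dots,U\}$. This is a version, with intercepts and integer utilities, of the simulation model of Zhang et al.

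**Corollary 1.** *For $T$ to be sufficient in every such model and every population, the condition $N\ge UM(J-K)+2$ is sufficient and the condition $N\ge J-K+1$ is necessary.*

With generic items, the required number of held-out items is therefore $\log_2J+O(1)$, however long the sequences are. With equal discriminations, $K\ge J/2$ is required.

## 4. Discussion

### 4.1 Findings and Implications

Holding out more items can replace distributional assumptions on the processes. Under the conditions of Theorems 2 and 3, one, two and three generic items give worst-case overall harm of order $J^{-2}$, $J^{-4}$ and $J^{-8}$. The expectation that one-item rescoring improves on the baseline without the exponential family assumption is false as a universal statement. It is correct on average whenever the root mean squared change made by $\hat\theta_{\{j\}}$ exceeds a constant multiple of $1/J$.

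The direct score has a further advantage. When $T$ is sufficient, $\hat\theta_S$ inherits the conditional bias of the baseline. For the EAP baseline and a standard normal trait, the Cauchy–Schwarz inequality gives
$$E(\hat\theta_S-\theta)^2\ge\{E[\theta(\theta-\hat\theta_{\mathbf Y})]\}^2=\{E(\hat\theta_{\mathbf Y}-\theta)^2\}^2,$$
however informative the processes are. With exact $T$, the MSE of the direct score is within $O(J^{-N})$ of that of $\theta^*$.

### 4.2 Practical Considerations

The rates describe long tests, and we have not evaluated the constants or run numerical studies. A larger $N$ makes the first regression harder. The constant in Theorem 4(i) also deteriorates when two weighted scores nearly coincide.

The processes on the held-out items go unused. Averaging over several held-out sets uses all of them and, by convexity, preserves the upper bounds on harm. Theorem 1 does not promise a strict gain, because a minimal sufficient statistic may determine all retained responses. Finally, the models in Theorem 3 are adversarial, and typical harm may be much smaller.

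### 4.3 Future Extensions

The lower bounds use processes that are dependent across items given $\theta$, as A2 permits. We do not know whether the rates improve under full conditional independence. Multidimensional traits would need a substitute for the crossing number.

## Appendix: Proofs of Theorems 1–4 and Corollary 1

### Exact sufficiency

By Rolle's theorem and induction, a nonzero combination of $k$ distinct real exponentials has at most $k-1$ real zeros, counted with multiplicity. The same then holds for combinations of $k$ of the functions $L_w$.

**Proof of Theorem 1.** (i) Let $\pi$ be the population and $p(x)=\int f(x\mid\theta)\,d\pi$. After removing a null set, $0<p(x)<\infty$. Suppose $T(x)=T(x')$, and put
$$F=f(x\mid\cdot)/p(x)-f(x'\mid\cdot)/p(x').$$
By A2, $\int FL_w\,d\pi=0$ for every $w$.

Suppose $F\not\equiv0$. It has $k\le N-1$ sign changes, so there are $z_1<\dots<z_k$ such that $F(\theta)\prod_i(\theta-z_i)$ does not change sign. Choose a nonzero combination $G$ of $k+1$ of the $L_w$ that vanishes at these points. They are its only zeros, and they are simple. Thus $FG$ is continuous, does not change sign, and is not identically zero. This contradicts $\int FG\,d\pi=0$.

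Hence $f(x\mid\theta)/p(x)$ is constant on the level sets of $T$. On a Borel subset of Euclidean space, a Borel function that is constant on the level sets of a Borel map is a Borel function of that map (Blackwell, 1956). The factorization theorem shows that $T$ is sufficient. It is minimal because proportional likelihoods give the same $T$.

By A2, $(T,\mathbf Y_S)$ is then sufficient for $\theta$ in the data $(\mathbf X_{-S},\mathbf Y_S)$, which determine $\hat\theta_{\mathbf Y}$. The Rao–Blackwell theorem gives the inequality.

(ii) Take $f$ to be the mass function, and choose $F=f(x\mid\cdot)-cf(x'\mid\cdot)$ with at least $N$ sign changes. As $\pi$ ranges over finite normal mixtures, the vectors $(\int FL_w\,d\pi)_w$ form a convex subset of $\mathbb R^N$.

If this set omitted $0$, separation would give a nonzero combination $G$ of the $L_w$ with $\int FG\,d\pi\ge0$ for all such $\pi$. Since $FG$ is bounded and continuous, $FG\ge0$ everywhere. We can choose $N+1$ alternation points of $F$ that avoid the finitely many zeros of $G$. Then $G$ alternates at these points and has $N$ zeros, which is impossible.

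So some $\pi$ has $\int FL_w\,d\pi=0$ for all $w$. Summing over $w$ gives $p(x)=cp(x')$, and hence $T(x)=T(x')$. The two likelihoods are not proportional, so $T$ is not sufficient. ∎

**Proof of Corollary 1.** The log-likelihood ratio of two values of $\mathbf X_{-S}$ has the form
$$\alpha+\alpha'\theta+\sum_kn_k\log q_k(e^\theta).$$
There are at most $M(J-K)$ terms, and each $q_k$ is a polynomial of degree at most $U$, positive on $(0,\infty)$. The derivative, multiplied by $\prod_kq_k(e^\theta)$, is a polynomial in $e^\theta$ of degree at most $UM(J-K)$. By Rolle's theorem, $\chi\le UM(J-K)+1$. Now apply Theorem 1(i).

For necessity, let the chain of retained item $j$ repeat its first state with probability $1/(1+\xi_je^\theta)$ and otherwise stop, with distinct $\xi_j>0$. Every integer combination of the functions $\log(1+\xi_je^\theta)$ is then a log-likelihood ratio.

These functions and the constant $1$ are linearly independent, since their derivatives have distinct poles in $e^\theta$. Their evaluation matrix is therefore invertible at some $J-K+1$ points, and some real combination alternates in sign there. We may take its coefficients to be rational and then clear denominators. Thus $\chi\ge J-K$, and Theorem 1(ii) applies if $N\le J-K$. ∎

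### Upper bounds

Write $\partial$ for differentiation, and put
$$h=J^{-1/2},\qquad\rho=h^N\ell^{1-N},\qquad D=\hat\theta_{\mathbf Y}-\hat\theta_S,\qquad\mathcal F=\sigma(\mathbf X_{-S},\mathbf Y_S).$$
The rate in Theorems 2 and 3 is $\rho^2$. By A2 and Bayes' rule,
$$r_v=E[e^{v\theta-A(\theta)}\mid\mathbf X_{-S}],\qquad E[e^{(v-W)\theta}\mid\mathcal F]=r_v/r_W.\tag{2}$$

**Lemma 1.** *Let $g\in C^N(\mathbb R)$, $w\in\mathcal W$ and $t\in\mathbb R$. There is a combination $g_0$ of the functions $s\mapsto e^{(v-w)s}$, $v\in\mathcal W$, such that*
$$|g(s)-g_0(s)|\le\frac{|s-t|^Ne^{\Lambda|s-t|}}{N!}\sup_{x\text{ between }t\text{ and }s}|Q(\partial+w)g(x)|.$$
*For $g(s)=s$, we have $Q(\partial+w)g=Q'(w)$ and*
$$g_0(s)=t+\sum_{v\ne w}\frac{Q'(w)}{(w-v)Q'(v)}\big(e^{(v-w)(s-t)}-1\big).$$

*Proof.* Let $G(u)=\sum_ve^{(v-w)u}/Q'(v)$. This is the divided difference of $\lambda\mapsto e^{\lambda u}$ at the $N$ points $v-w$. Hence $|G(u)|\le|u|^{N-1}e^{\Lambda|u|}/(N-1)!$. Also $Q(\partial+w)G=0$, $G^{(k)}(0)=0$ for $k<N-1$, and $G^{(N-1)}(0)=1$. It follows that
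$$g_0(s)=g(s)-\int_t^sG(s-x)\,Q(\partial+w)g(x)\,dx$$
satisfies $Q(\partial+w)g_0=0$, so it has the required form. The bound and the special case follow by integration. ∎

Each of our weights satisfies $c\ell\le E\omega(\theta)\le C\ell$ and
$$|\omega^{(k)}|\le C_k\ell^{-k}\omega,\qquad\omega(s)\le2\{1+(s-t)^2/\ell^2\}\,\omega(t).\tag{3}$$
Write $Z\preceq x$ if $E_\omega|Z|^p\le C_px^p$ for all $p\ge1$, with $C_p$ depending only on $p$, $K$ and $B$. By the Minkowski and Hölder inequalities, such bounds can be added and multiplied.

**Lemma 2.** *Assume A2 and A4.*

*(a) Some function $\bar\theta$ of $\mathbf Y_{-S}$ satisfies $e^{\Lambda|\theta-\bar\theta|}-1\preceq h$.*

*(b) Let $\mathcal G$ be a $\sigma$-field such that $\theta-t\preceq h$ for some $\mathcal G$-measurable $t$. If $Z$ is integrable and $Z\preceq x$, then $E[Z\mid\mathcal G]\preceq x$.*

*(c) $e^{\Lambda|\theta-\theta_0|}-1\preceq h$.*

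*Proof.* (a) Let $n=J-K$, and let $\bar p(\theta)$ be the mean success probability on the retained items. Define
$$\hat p=\frac{1+\sum_{j\notin S}Y_j}{n+2},\qquad\bar\theta=\bar p^{-1}(\hat p),\qquad\Psi=e^{\Lambda|\theta-\bar\theta|}-1.$$
For $\theta\ge0$, all success probabilities are bounded below, so $\bar p'\ge c_0(1-\bar p)$ for some $c_0=c_0(B)>0$. Similarly $\bar p'\ge c_0\bar p$ for $\theta\le0$. Hence $(\operatorname{logit}\bar p)'\ge c_0$, and
$$|\theta-\bar\theta|\le c_0^{-1}|\operatorname{logit}\hat p-\operatorname{logit}\bar p(\theta)|.$$

Put $q=\min(\bar p,1-\bar p)\ge ce^{-B|\theta|}$. Hoeffding's inequality gives $E[|\hat p-\bar p|^k\mid\theta]\le C_kh^k$ for all $k\ge1$. On the event $|\hat p-\bar p|\le q/2$, we have $\Psi\le C|\hat p-\bar p|/q$. The complement has conditional probability at most $C_k(h/q)^k$, and on it $\Psi\le\{(n+1)/q\}^{\Lambda/c_0}$.

Taking $k\ge p(1+2\Lambda/c_0)$ yields $E[\Psi^p\mid\theta]\le C_pe^{C_p|\theta|}h^p$. Integrate against $\omega\varphi$, where $\varphi$ is the standard normal density. The claim follows because $\varphi(\theta)e^{C_p|\theta|}$ is bounded and integrable, and $\int\omega\le C\ell$ for a band.

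(b) Put $V=2\{1+(\theta-t)^2/\ell^2\}\preceq1$. By (3), $\omega(\theta)\le V\omega(t)$ and $\omega(t)\le V\omega(\theta)$. The Cauchy–Schwarz and conditional Jensen inequalities give
$$E\big[\omega(\theta)|E[Z\mid\mathcal G]|^p\big]\le E[\omega(\theta)V]^{1/2}\,E[\omega(t)|Z|^{2p}]^{1/2}\le E[\omega(\theta)V]^{1/2}\,E[\omega(\theta)V|Z|^{2p}]^{1/2}.$$
The right side is at most $C_p\ell x^p$.

(c) Let $\Gamma=E[e^{\Lambda|\theta-\bar\theta|}\mid\mathbf X_{-S}]$. By (a) and (b), $\Gamma-1\preceq h$. Each function $v\theta-A(\theta)$ is $\Lambda$-Lipschitz, so (2) and Jensen's inequality give
$$\Gamma^{-1}\le r_ve^{-v\bar\theta+A(\bar\theta)}\le\Gamma.$$
Using $v=0$ and $v=\Lambda$, we obtain $e^{\Lambda|\theta_0-\bar\theta|}\le\Gamma^2$. Thus $e^{\Lambda|\theta-\theta_0|}\le(1+\Psi)\Gamma^2$, which proves (c). ∎

**Proof of Theorem 2.** Lemma 2 gives, in turn,
$$\hat\theta_{\mathbf Y}-\bar\theta=E[\theta-\bar\theta\mid\mathbf Y]\preceq h,\qquad\hat\theta_S-\theta_0=E[\hat\theta_{\mathbf Y}-\theta_0\mid T,\mathbf Y_S]\preceq h.$$
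In particular, $E_\omega(\hat\theta_{\mathbf Y}-\theta)^2=O(1/J)$.

Apply Lemma 1 to $g(s)=\omega(s)(s-\hat\theta_S)$ with $w=W$ and $t=\theta_0$. By (3), $|g(\theta)-g_0(\theta)|\le\omega(\theta)Z$, where, with $u=|\theta-\theta_0|$,
$$Z=Cu^Ne^{\Lambda u}\,\ell^{-N}(1+u^2/\ell^2)\big(u+|\theta_0-\hat\theta_S|+\ell\big)\preceq\rho.$$
This also shows that $g_0(\theta)$ is integrable.

The coefficients of $g_0$ are functions of $(T,\mathbf Y_S)$. By (2), so is $E[g_0(\theta)\mid\mathcal F]$. The variable $D$ is bounded and $\mathcal F$-measurable, with $E[D\mid T,\mathbf Y_S]=0$. Hence $E[g_0(\theta)D]=0$, and
$$H_\omega(\hat\theta_S)=E_\omega[2(\theta-\hat\theta_S)D-D^2]\le E_\omega[2Z|D|-D^2]\le2E_\omega Z^2-\tfrac12E_\omega D^2.$$
Since $E_\omega Z^2\le C\rho^2$, the theorem follows. ∎

**Proof of Theorem 4(i).** Let $t$ be the value of $\theta_0$ computed from $\hat T$, so that $|t-\theta_0|\le2\delta/\Lambda$. Apply Lemma 1 to $g(s)=s$ with $w=W$. By (2), $E[g_0(\theta)\mid\mathcal F]$ is expression (1) with center $t$ and the exact ratios $r_v/r_W$. Using $\hat T$ multiplies each ratio by $1+O(\delta)$. Therefore, with $u=|\theta-\theta_0|$,
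$$|\tilde\theta_S-\theta^*|\le C\,E[(u^N+\delta)e^{\Lambda u}\mid\mathcal F].$$
Since $\delta e^{\Lambda u}\le e^\Lambda\delta+u^Ne^{\Lambda u}$, Lemma 2(c) with $\omega\equiv1$ gives
$$E(\tilde\theta_S-\theta^*)^2\le C(h^{2N}+E\delta^2).$$
The left side is the stated difference of MSEs.

Now let $D=\hat\theta_{\mathbf Y}-E[\hat\theta_{\mathbf Y}\mid\hat T,\mathbf Y_S]$. It is orthogonal to square-integrable functions of $(\hat T,\mathbf Y_S)$, including $\tilde\theta_S$. The overall harm is therefore
$$2E[(\theta^*-\tilde\theta_S)D]-ED^2\le E(\theta^*-\tilde\theta_S)^2.\qquad∎$$

### Lower bounds

We first construct two posterior distributions that the held-out items cannot distinguish.

**Lemma 3.** *There is $\kappa>0$, depending only on the held-out items, with the following property. For every $t$ and $h\le1$, there are probability densities $\nu_t^\pm\le1/h$ on $[t-h,t+h]$, whose average is uniform, such that for each smooth $g$ and each $w\in\mathcal W$,*
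$$\int gL_w(\nu_t^+-\nu_t^-)=2\kappa h^NL_w(t)\{1+O(h)\}\,[Q(\partial+w)g](\xi)\tag{4}$$
*for some $\xi\in[t-h,t+h]$. In particular, $\int L_w\nu_t^+=\int L_w\nu_t^-$.*

*Proof.* Fix a smooth probability density $\zeta$ with compact support in $(-1,1)$, and put
$$\psi(\theta)=\kappa h^{N-1}e^{-A(t)}\zeta\Big(\frac{\theta-t}h\Big),\qquad\nu_t^\pm=\frac{1_{[t-h,t+h]}}{2h}\pm e^AQ(-\partial)\psi.$$
For small $\kappa$, the last term is at most $1/(2h)$ in absolute value. Integration by parts turns the left side of (4) into
$$2\gamma_w\int\psi(\theta)e^{w\theta}\,Q(\partial+w)g(\theta)\,d\theta.$$
The mean value theorem for integrals gives (4). For $g\equiv1$ the integral vanishes, since $Q(w)=0$. Summing over $w$ shows that $\nu_t^\pm$ integrate to one. ∎

**Proof of Theorem 3.** We construct a model in which
$$E_\omega[(\theta-\hat\theta_{\mathbf Y})D]\ge c\rho^2.\tag{5}$$
This suffices for (i), because $H_\omega(\hat\theta_S)=2E_\omega[(\theta-\hat\theta_{\mathbf Y})D]+E_\omega D^2$. All estimates below are uniform in $\omega$.

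*Step 1: an interval of abilities.* Let
$$\Phi(t)=\sum_wL_w(t)\,[Q'(\partial+w)\omega](t).$$
We claim that $\ell^{N-1}|\Phi|\ge c_1>0$ on an interval $\mathcal I$ of length at least $c_1\ell$, contained in a fixed compact set.

For a band, put $\omega_0(x)=1/(1+x^2)$. Then
$$\ell^{N-1}\Phi(\tau+\ell x)=N\omega_0^{(N-1)}(x)+O(\ell),$$
which proves the claim for $\ell$ below some $\ell_0>0$. For $\ell\ge\ell_0$, and for $\omega\equiv1$, we have $\Phi(t)/\omega(t)\to Q'(\Lambda)\ne0$ uniformly as $t\to\infty$. A fixed unit interval far enough to the right then works.

We may assume $\Phi>0$ on $\mathcal I$; otherwise interchange $\nu^+$ and $\nu^-$ below. Choose at least $c_1\ell/(4h)$ points $t_1,t_2,\ldots$ in $\mathcal I$, spaced $4h$ apart.

*Step 2: the test.* Let $\eta\in(0,1]$ be a constant chosen in Step 4, and let $\varepsilon=\eta J\rho\le\sqrt J$. Write $\varepsilon=k+\varepsilon'$, with $k$ an integer and $0\le\varepsilon'<1$. All retained items have difficulty $0$. One of them, item 1, has discrimination $1+\varepsilon'$. The other $n=J-K-1$ have discrimination $1$, and $Y_+$ denotes their number correct.

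The retained weighted scores on the events
$$E_m^+=\{Y_1=1,\ Y_+=m+k-1\},\qquad E_m^-=\{Y_1=0,\ Y_+=m\}$$
differ by $\varepsilon$. Call $(i,m)$ *active* if $|m-n/(1+e^{-t_i})|\le\sqrt J$. There are at least $c\ell/h^2$ active pairs. For each of them and for large $J$, the de Moivre–Laplace local limit theorem gives
$$\varphi(\theta)P(E_m^\pm\mid\theta)\ge c_2h\qquad\text{when }|\theta-t_i|\le2h.$$

*Step 3: the process.* For each active pair, choose $t_{im}$ with $|t_{im}-t_i|<h$. Also choose $\beta\in[c_2/4,c_2/2]$. On $E_m^\pm$, generate a signal $Z$ with
$$P(Z=i\mid\theta,\mathbf Y)=\frac{\beta h^2\,\nu^\pm_{t_{im}}(\theta)}{\varphi(\theta)P(E_m^\pm\mid\theta)}\qquad\text{for active }(i,m).$$
In all remaining cases, set $Z=0$. The displayed probabilities are at most $1/2$ and have disjoint supports for different $i$, so the definition is valid. They do not depend on $\mathbf Y_S$.

For now, take $\mathbf X_{-S}=(\mathbf Y_{-S},Z)$. For an active pair, each event $E_m^\pm\cap\{Z=i\}$ has probability $\beta h^2$, and on it the posterior given $\mathbf X_{-S}$ is $\nu_{t_{im}}^\pm$. By Lemma 3, the two signs give the same $T$.

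We now exclude other relevant ties. On these two events, $T_0$ is the average of $e^{-A}$ over $[t_{im}-h,t_{im}+h]$, which is strictly decreasing in $t_{im}$. Choose the centers so that these values are distinct and differ from every $P(W=0\mid\mathbf Y_{-S}=y)$.

On $\{\mathbf Y_{-S}=y,Z=0\}$, $T_0$ is a ratio of affine functions of $\beta$. At $\beta=0$ it equals $P(W=0\mid\mathbf Y_{-S}=y)$, which is strictly decreasing in the weighted score of $y$. Each unwanted tie is thus a polynomial equation in $\beta$ that fails at $\beta=0$. After excluding finitely many values of $\beta$, $T$ determines whether $Z=0$. It then determines the retained weighted score if $Z=0$, and the pair $(i,m)$ otherwise.

The EAP score depends only on the total weighted score, so $D=0$ when $Z=0$. For an active pair, let $d_w^\pm$ be the EAP score on $E_m^\pm\cap\{W=w\}$. The two signs are equally likely given $(T,\mathbf Y_S)$. Hence, on $E_m^\pm\cap\{Z=i,W=w\}$,
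$$\hat\theta_S=\bar d_w:=\tfrac12(d_w^++d_w^-),\qquad D=\pm\tfrac12\Delta_w,\qquad\Delta_w:=d_w^+-d_w^-.$$

*Step 4: the harm.* Let $A_J$ be the analogue of $A$ for the whole test, and put $I_i=A_J''(t_i)$, which is of order $J$. At total weighted score $u$, the posterior density is proportional to $\varphi(\theta)e^{u\theta-A_J(\theta)}$. This density is defined for all real $u$, and the derivative of its mean in $u$ is its variance.

The relevant values satisfy $u-A_J'(t_i)=O(\sqrt J)$, and $A_J'''=O(J)$. In the variable $x=\sqrt{I_i}(\theta-t_i)$, the log-density is therefore a constant plus $\mu x-x^2/2+o(1)$, locally uniformly, with $\mu$ bounded. It is concave, so its tails are uniformly exponential. Thus $x$ has bounded mean and variance $1+o(1)$. It follows that
$$\bar d_w=t_i+O(h),\qquad\Delta_w=\frac{\varepsilon}{I_i}\{1+o(1)\}=\eta_i\rho\{1+o(1)\},$$
where $\eta_i=\eta J/I_i$ lies between two fixed positive multiples of $\eta$.

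For $g_w(\theta)=\omega(\theta)(\theta-\bar d_w)$, Leibniz's rule gives
$$Q(\partial+w)g_w=Q'(\partial+w)\omega+(\theta-\bar d_w)\,Q(\partial+w)\omega.$$
Within $2h$ of $t_i$, this equals $[Q'(\partial+w)\omega](t_i)+O(h\ell^{-N})$. By (4), the active pair $(i,m)$ contributes
$$\beta h^2\sum_w\frac{\Delta_w}2\int g_wL_w(\nu^+_{t_{im}}-\nu^-_{t_{im}})=\beta h^2\kappa\eta_i\rho^2\big\{\ell^{N-1}\Phi(t_i)+O(h/\ell)+o(1)\big\}$$
to $E[\omega(\theta)(\theta-\hat\theta_S)D]$. For large $C_0$ and $J_0$, the expression in braces is at least $c_1/2$. The same pair contributes at most $\beta h^2\eta_i^2\rho^2$ to $E[\omega(\theta)D^2]$.

Choose $\eta$ so that every $\eta_i\le\kappa c_1/4$. Since $\theta-\hat\theta_{\mathbf Y}=\theta-\hat\theta_S-D$, each active pair contributes at least $ch^2\rho^2$ to $E[\omega(\theta)(\theta-\hat\theta_{\mathbf Y})D]$. Summing over pairs and dividing by $E\omega(\theta)\le C\ell$ gives (5).

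*Step 5: assigning the signal to items.* We use standard additive secret sharing. Regard $Z$ as an element of a finite cyclic group. Give each retained item one share, with the shares uniformly distributed subject to summing to $Z$. Let $\mathbf X_j$ consist of $Y_j$ and the share of item $j$, if it has one.

Every proper subset of the shares is independent of $(\theta,\mathbf Y,Z)$. The full set is equivalent to $Z$ together with independent noise. So A2 holds for every item, and $T$ is unchanged. This proves (i).

For (ii), let items $2,\dots,J$ have discrimination $1$ and difficulty $0$, and let item 1 be as in Step 2 with $N=2$. For each $j\ge2$, construct a signal $Z_j$ for $S=\{j\}$, independently given $(\theta,\mathbf Y)$. Share $Z_j$ among the items other than $j$, with independent randomness for each $j$.

For $j\ge2$, $\mathbf X_{-j}$ lacks one share of every signal except $Z_j$. It is thus equivalent to $(\mathbf Y_{-j},Z_j)$ and independent noise. Likewise, $\mathbf X_{-1}$ is equivalent to $\mathbf Y_{-1}$ and independent noise. Hence A2 holds. With $D_j=\hat\theta_{\mathbf Y}-\hat\theta_{\{j\}}$, we have $D_1=0$, and (5) holds for each $D_j$ with $j\ge2$. For $\bar D=J^{-1}\sum_jD_j$,
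$$H_\omega(\hat\theta_{\mathbf X})=2E_\omega[(\theta-\hat\theta_{\mathbf Y})\bar D]+E_\omega\bar D^2\ge c\rho^2=c(J\ell)^{-2}.\qquad∎$$

**Proof of Theorem 4(ii).** Take the model of Theorem 3(i) with $\omega\equiv1$. Obtain a second model by interchanging $\nu^+$ and $\nu^-$. By Lemma 3, the two models have the same distribution of $(\mathbf Y,Z)$, and hence of all observed data. In both, $\mathcal F$ contains all observed data, so the excess MSE of $\hat\theta$ is $E(\hat\theta-\theta^*)^2$.

By (4) with $g(\theta)=\theta$, the two posterior means $\theta_1^*$ and $\theta_2^*$ differ by at least $ch^N$ on $\{Z\ne0\}$. This event has probability bounded away from zero. Therefore
$$E(\hat\theta-\theta_1^*)^2+E(\hat\theta-\theta_2^*)^2\ge\tfrac12E(\theta_1^*-\theta_2^*)^2\ge cJ^{-N},$$
and one of the two terms on the left is at least half of this. ∎
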